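# Stability of Hierarchical Quadratic Programming: A Short Proof under Constant Rank and a Singular Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical quadratic program computes a robot velocity from equality and inequality tasks ranked by priority. Escande, Mansard and Wieber state that, for positive inequality bounds, the resulting control law is Lyapunov stable, and that it is asymptotically stable exactly when the equality tasks have full rank. We give a short proof based on the projection of each error onto the directions available to its level. Stability is understood locally, around zero error, with perturbations of both the configuration and the targets. For locally Lipschitz Jacobians, both directions of the rank criterion hold at every configuration. Lyapunov stability is proved where the ranks of the equality levels are locally constant. This hypothesis is missing from the original statement, and a polynomial example shows that the statement is false without it.

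A separate argument treats bounds that may vanish, with arbitrary changes of the active set. It bounds the length of the motion by a multiple of the initial error. The bound holds for small errors near each point of an open dense set of configurations, and globally for affine tasks.

## 1 Introduction

A redundant robot usually has several objectives, and they need not be compatible. Strict priorities settle the conflicts: each task uses only the freedom left by the more important ones [Siciliano and Slotine, 1991]. Inequality tasks were added to this scheme in [Kanoun et al., 2011]. A dedicated solver, built on the hierarchical complete orthogonal decomposition (HCOD), was given in [Escande et al., 2014].

The main theorem of that work concerns the closed loop (Part 2, Theorem 4.3; we use the numbering of the two-part version). It makes two assertions. First, the control law is Lyapunov stable. Second, it is asymptotically stable if and only if the stacked equality Jacobian has full row rank and no equality level of the HCOD is rank deficient. The proof in its Appendix C follows the HCOD through the updates of the active set, in order to show that the squared norm of the error does not increase. However, this norm can increase when tasks conflict (Sec. 5.2), and the "only if" direction is not addressed there.

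For equality tasks, sufficient conditions on the gains and the tasks were obtained in [Antonelli, 2009]. The closest work to ours is [An and Lee, 2019], which studies a larger class of equality-only laws with arbitrary positive gains and proves stability under a full-rank condition. Weighted approximations of the hierarchy are analyzed in [Bouyarmane and Kheddar, 2018], and a different law for inequality tasks in [Moe et al., 2016].

The contributions are the following:

- For positive bounds, we prove the second assertion in full, and the first under a constant-rank hypothesis that allows redundant and conflicting tasks. The proof needs the normal equations and one differential inequality. It uses no HCOD, active-set update or cascade of estimates.
- We show that the first assertion fails at some singular configurations. The theorem therefore cannot be proved exactly as printed.
- We extend stability and the rank criterion to nonnegative bounds, on an open dense set of configurations.

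Sec. 2 fixes the setting and Sec. 3 contains the whole short proof. Sec. 4, which Sec. 3 does not use, gives the extension. The counterexamples are in Sec. 5.

## 2 Background

### 2.1 The control law [Escande et al., 2014]

The configuration is $q\in\mathbb R^n$. The levels $1,\dots,p$ are split into equality levels $S_E$ and inequality levels $S_I$. Level $k$ has an $m_k\times n$ Jacobian $J_k(q)$, assumed locally Lipschitz throughout.

An equality level has an error $e_k=s_k(q)-s_k^*$, where $J_k=\partial s_k/\partial q$ and the target $s_k^*$ is constant, and a gain $\kappa_k>0$. An inequality level has a bound $b_k(q)$, continuous in $q$. The slack of a candidate velocity $x$ is

$$
w_k(x)=\begin{cases}J_kx+\kappa_ke_k,&k\in S_E,\\ \max(J_kx-b_k,0),&k\in S_I,\end{cases}
$$

where maxima and inequalities between vectors are componentwise. The control is the least-norm optimum of the hierarchy:

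$$
u(q,e)=\operatorname*{arg\,lex\,min}_x\ \{\|w_1(x)\|,\dots,\|w_p(x)\|,\|x\|\}. \tag{1}
$$

It is well defined, because each level leaves a nonempty polyhedron of minimizers.

Let $e$ and $J_E$ be the stacks of the $e_k$ and $J_k$ over $S_E$. Set $K=\operatorname{diag}(\kappa_kI_{m_k})$ and $\kappa=\min_k\kappa_k$. The closed loop is

$$
\dot q=u(q,e),\qquad \dot e=J_E(q)\dot q. \tag{2}
$$

A trajectory is a locally absolutely continuous curve satisfying (2) almost everywhere. All differential inequalities below hold almost everywhere.

### 2.2 Stability and rank

Since the targets are arbitrary, $q(0)$ and $e(0)$ are independent data. If the bounds are nonnegative, every $(\bar q,0)$ is an equilibrium. The law is *stable at $\bar q$* if this equilibrium is Lyapunov stable. It is *asymptotically stable at $\bar q$* if, in addition, $e(t)\to0$ from all nearby initial states. The configuration is not required to return to $\bar q$. Sec. 5.3 explains why the theorem should be read this way.

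An equality level $k$ of the HCOD is *rank deficient* if $J_k$, restricted to the common kernel of the active rows of higher priority, is not onto $\mathbb R^{m_k}$. Equality rows are always active, and a strictly satisfied inequality is not active. Nothing else about the HCOD is needed.

Let $\mathcal N_k(q)$ be the common kernel of the $J_j(q)$ with $j\in S_E$ and $j\le k$, with $\mathcal N_0=\mathbb R^n$. We call $\bar q$ *regular* if every $\dim\mathcal N_k$ is constant near $\bar q$. This is the constant-rank hypothesis that [Escande et al., 2014] use for the continuity of the equality-only optimum.

We use one standard fact: *the pseudo-inverse of a locally Lipschitz matrix of constant rank is locally Lipschitz* ([Wedin, 1973]; see also [An and Lee, 2019], Lemma 4). The same then holds for the orthogonal projectors onto its range and kernel.

## 3 Stability with positive bounds

**Theorem 3.1.** *Suppose that $b_k(\bar q)>0$ for all $k\in S_I$.*

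1. *If $\bar q$ is regular, the law is stable at $\bar q$.*
2. *Whether or not $\bar q$ is regular, the law is asymptotically stable at $\bar q$ if and only if $J_E(\bar q)$ has full row rank and no equality level is rank deficient at $(\bar q,0)$.*

The idea is that the control reacts only to a projection of the error. This projection decays exponentially, so the robot travels a short distance. Deducing stability from a bound on the length is a classical device [Bhat and Bernstein, 2010].

### 3.1 The projected error

For $k\in S_E$, let $\Pi_k$ be the orthogonal projector onto $J_k\mathcal N_{k-1}$. In the notation of [Escande et al., 2014], this is $U_kU_k^T$ for the equality-only hierarchy. Set

$$
\Pi=\operatorname{diag}(\Pi_k),\qquad z=\Pi e.
$$

The ranks $\dim\mathcal N_{k-1}-\dim\mathcal N_k$ of the blocks add up to $\operatorname{rank}J_E$. Hence $\Pi=I$ if and only if $J_E$ has full row rank.

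**Lemma 3.1.** *Let $v(q,e)$ be the optimum of (1) with the inequality levels removed. Then*

$$
\Pi J_Ev=-Kz,\qquad v=-(\Pi J_E)^+Kz, \tag{3}
$$

*and $\ker(\Pi J_E)=\mathcal N_p$. If $v$ satisfies all the inequalities, then $u=v$.*

*Proof.* Adding a vector of $\mathcal N_{k-1}$ to $v$ does not affect the equality levels before $k$. By optimality, $J_kv+\kappa_ke_k$ is therefore orthogonal to $J_k\mathcal N_{k-1}$, which is the first identity. In the same way, minimality of the norm gives $v\perp\mathcal N_p$.

On $\mathcal N_{k-1}$ we have $\Pi_kJ_k=J_k$. A vector of $\ker(\Pi J_E)$ thus lies successively in $\mathcal N_1,\dots,\mathcal N_p$, so this kernel is $\mathcal N_p$. Since $v$ is orthogonal to it, the second identity follows from the first.

Finally, if $v$ has zero slack on the removed levels, restoring them cannot make another velocity preferable. □

### 3.2 Proof of Theorem 3.1

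*Stability.* Near a regular $\bar q$, the subspaces $\mathcal N_k$ and $J_k\mathcal N_{k-1}$ have constant dimension, so $\Pi$ and $(\Pi J_E)^+$ are Lipschitz. By (3), $v$ is small when $e$ is small, and it then satisfies the inequalities. We can therefore choose $c$, and then $\rho>0$ with $c^2\rho\le\kappa/2$, such that on

$$
\mathcal B=\{\|q-\bar q\|\le\rho,\ \|e\|\le\rho\}
$$

we have $u=v$, $\|u\|\le c\|z\|$ and $\|J_E\|\le c$, and $\Pi$ is $c$-Lipschitz. In particular, the vector field (2) is Lipschitz on $\mathcal B$.

Along a trajectory in $\mathcal B$, (3) gives

$$
\dot z=-Kz+\dot\Pi e,\qquad \|\dot\Pi e\|\le c\rho\|\dot q\|\le\frac\kappa2\|z\|. \tag{4}
$$

Thus $V=\frac12\|z\|^2$ satisfies $\dot V\le-\kappa V$, and $\|z(t)\|\le\|e(0)\|\exp(-\kappa t/2)$. As long as the trajectory stays in $\mathcal B$,

$$
\int\|\dot q\|\,dt\le\frac{2c}{\kappa}\|e(0)\|,\qquad \int\|\dot e\|\,dt\le\frac{2c^2}{\kappa}\|e(0)\|. \tag{5}
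$$

A trajectory starting close enough to $(\bar q,0)$ therefore never reaches the boundary of $\mathcal B$. It exists and satisfies (5) for all time, which proves stability.

*Rank criterion.* At $(\bar q,0)$ the control is zero and no inequality is active. Each of the two rank conditions is thus equivalent to $\Pi(\bar q)=I$.

If they hold, $J_E$ has full row rank near $\bar q$. Then $\bar q$ is regular and $z=e$, so the first part gives stability and $\dot e=-Ke$.

If they fail, take any nonzero $e\in\ker\Pi(\bar q)$. Lemma 3.1 gives $v(\bar q,e)=0$ and then $u(\bar q,e)=0$. There are thus equilibria with nonzero error arbitrarily close to $(\bar q,0)$, which excludes asymptotic stability. □

## 4 Extension to vanishing bounds

Positive bounds are the hypothesis of the original theorem. Its authors also discuss a robot that stops against a limit, where a bound tends to zero. Inequalities can then be active at arbitrarily small errors. The next result covers this situation.

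**Theorem 4.1.** *There is an open dense set $\Omega\subset\mathbb R^n$ with the following property. For each $\bar q\in\Omega$ there are $\delta,C>0$ such that every trajectory that starts within $\delta$ of $(\bar q,0)$, and along which all $b_k\ge0$, satisfies*

$$
\int\|\dot q\|\,dt\le C\|e(0)\| \tag{6}
$$

*on its interval of existence. The set $\Omega$ and the constants do not depend on the gains or the bounds. If the Jacobians are constant, then $\Omega=\mathbb R^n$ and (6) holds with a single $C$ and no restriction on the initial state.*

Since $\dot e=J_E\dot q$, (6) gives Lyapunov stability among these trajectories. It is an a priori estimate, and we do not discuss existence of trajectories in this section.

### 4.1 Elementary directions

We use the elementary vectors of [Rockafellar, 1969]. Let $A(q)$ be the stack of all $p$ Jacobians, and suppose that each submatrix $A_Z$ formed by a set $Z$ of rows has constant rank near $\bar q$.

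If $\operatorname{rank}A_Z=\operatorname{rank}A-1$, then $\ker A_Z\cap(\ker A)^\perp$ is a line, with Lipschitz projector $A^+A-A_Z^+A_Z$. On a small closed ball $B$ centered at $\bar q$, choose two opposite nonvanishing Lipschitz fields spanning each such line. These fields $g$ are the *elementary directions*. A row vanishes on $g$ exactly when adding it to $Z$ does not raise the rank. The signs of the entries of $Ag$ are therefore constant on $B$.

For every $x$ there is a decomposition

$$
Ax=\sum_g\alpha_gAg,\qquad\alpha_g\ge0,\qquad\text{with no cancellation in any row.} \tag{7}
$$

Indeed, consider the $y\in(\ker A)^\perp$ such that each entry of $Ay$ is zero or has the sign of the same entry of $Ax$. They form a pointed polyhedral cone containing $A^+Ax$. This cone is generated by its extreme rays, and each extreme ray lies on one of the lines above.

Let $\mathcal G$ be the family of elementary directions with $J_Eg\ne0$. The *level* $k(g)$ of $g\in\mathcal G$ is the first $k\in S_E$ with $J_kg\neq0$. Scale $g$ so that $\|J_{k(g)}g\|=1$, and let $H_k$ be the family of the $J_kg$ with $k(g)=k$.

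Define $\Omega$ as the set of points near which all the $A_Z$, and all subfamilies of the $H_k$, have constant rank. The rank of a continuous matrix is locally constant on an open dense set. Applying this first to the $A_Z$ and then to the subfamilies shows that $\Omega$ is open and dense.

**Lemma 4.1.** *If $q\in B$ and all $b_k\ge0$, there are coefficients $\alpha_g\ge0$ such that*

$$
J_Eu=\sum_{g\in\mathcal G}\alpha_gJ_Eg,\qquad\|u\|\le\sum_{g\in\mathcal G}\alpha_g\|g\|,
$$

*and each positive $\alpha_g$ satisfies $\alpha_g\le-\kappa_ke_k^TJ_kg$, where $k=k(g)$.*

*Proof.* Apply (7) to $u$. Lowering coefficients toward zero moves each entry of $Au$ toward zero. As $b_k\ge0$, this increases no inequality slack.

Deleting the terms with $J_Eg=0$ also preserves the equality slacks. By optimality, the resulting velocity has norm at least $\|u\|$. This gives the two displayed relations.

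Now lower one positive $\alpha_g$ slightly, and let $k=k(g)$. No slack before level $k$ increases, so $\|w_k\|$ cannot decrease. Hence $(J_ku+\kappa_ke_k)^TJ_kg\le0$. The absence of cancellation gives $(J_ku)^TJ_kg\ge\alpha_g\|J_kg\|^2=\alpha_g$, which proves the last claim. □

### 4.2 A Lyapunov function for the length

Each direction used by the control thus decreases the error of its own level, though possibly very slowly. The next lemma replaces the norm by a function that decreases at a definite rate. It is a Lyapunov counterpart of the finite-length theorems for relaxed projections in [Güntürk and Thao, 2019] and [Bauschke and Tung, 2026]. We write $DW(q,y;d)$ for the upper right derivative of $W(q,\cdot)$ at $y$ in the direction $d$.

**Lemma 4.2.** *Let $H$ be a finite family of Lipschitz unit vector fields $h:B\to\mathbb R^m$, all of whose subfamilies have constant rank. Let $P_H(q)$ be the orthogonal projector onto their span. There are a function $W_H(q,y)$ and a constant $L\ge1$ such that:*

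- *(a) $\|P_Hy\|\le W_H\le L\|P_Hy\|$;*
- *(b) $W_H$ is $L$-Lipschitz in $y$ and $L\|y\|$-Lipschitz in $q$;*
- *(c) $DW_H(q,y;\sum\alpha_hh)\le-\sum\alpha_h$ whenever all $\alpha_h\ge0$, and $\alpha_h=0$ unless $h^Ty<0$.*

The proof is in App. A.

*Proof of Theorem 4.1.* Shrink $B$ so that Lemma 4.2 applies to every $H_k$, and take a common $L$. Let $c>0$ bound all $\|g\|$ and $\|J_Eg\|$ on $B$. Along a trajectory with $q\in B$, set $W_k=W_{H_k}(q,e_k)$. At each time, set $a_k=\sum_{k(g)=k}\alpha_g$ with the coefficients of Lemma 4.1. All indices range over $S_E$.

Directions with $k(g)>k$ do not move $e_k$. Properties (b) and (c) therefore give

$$
\dot W_k\le-a_k+Lc\sum_{j<k}a_j+L\|e\|\,\|\dot q\|.
$$

Starting from the last level, define $\gamma_k=2c+Lc\sum_{j>k}\gamma_j$. Let $\Phi=\sum\gamma_kW_k$ and $C=L\sum\gamma_k$. Then $0\le\Phi\le C\|e\|$ and, since $\|\dot q\|\le c\sum a_k$,

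$$
\dot\Phi\le-2c\sum_ka_k+C\|e\|\,\|\dot q\|\le-(2-C\|e\|)\|\dot q\|.
$$

Integration gives (6) as long as $q\in B$ and $\|e\|\le1/C$. As in Sec. 3.2, a trajectory starting close enough to $(\bar q,0)$ cannot leave this region.

If the Jacobians are constant, the functions $W_{H_k}$ do not depend on $q$. The term $C\|e\|\,\|\dot q\|$ disappears and no localization is needed. □

### 4.3 The rank criterion at a boundary

Suppose that all $b_j(\bar q)\ge0$, and call an inequality row *tight* if its bound vanishes at $\bar q$. Let $T_k$ be the cone of the $x\in\mathcal N_{k-1}(\bar q)$ such that $a(\bar q)x\le0$ for every tight row $a$ of a level before $k$. With positive bounds, $T_k=\mathcal N_{k-1}(\bar q)$, and the condition below is that of Theorem 3.1.

**Theorem 4.2.** *Let $\bar q\in\Omega$ and suppose that all $b_j(\bar q)\ge0$. If $J_k(\bar q)T_k=\mathbb R^{m_k}$ for every $k\in S_E$, then the trajectories of Theorem 4.1 that start close enough to $(\bar q,0)$ satisfy $\dot e=-Ke$. Otherwise, there are equilibria $(\bar q,e)$ with $e\ne0$ arbitrarily small.*

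*Proof.* Assume the condition. By (7), the vectors $J_kg$ with $k(g)=k$ and $g(\bar q)\in T_k$ positively span $\mathbb R^{m_k}$ at $\bar q$. Every unit vector thus has a negative scalar product with one of them. By compactness, this persists near $\bar q$.

Lemma 4.1 gives $\|u\|=O(\|e\|)$, so near $(\bar q,0)$ the rows that are not tight are strictly satisfied. If $w_k(u)\ne0$, choose $g$ as above with $w_k(u)^TJ_kg<0$. Since the signs of $Ag$ are constant, adding a small positive multiple of $g$ to $u$ improves level $k$ and worsens no earlier level. This is impossible, so all equality slacks vanish. By (6), the trajectory stays in the region where this argument applies.

If $J_k(\bar q)T_k\neq\mathbb R^{m_k}$, this polyhedral cone lies in a half-space: some $y\ne0$ satisfies $y^TJ_kx\ge0$ on $T_k$. At $\bar q$, take $e_k=\varepsilon y$ with $\varepsilon>0$, and all other errors zero. The zero velocity has zero slack except at level $k$. The optimum $u$ must then have zero slack before level $k$, so $u\in T_k$ and $\|w_k(u)\|\ge\|w_k(0)\|$. Hence $u=0$. □

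## 5 Examples

All the examples have unit gains and no inequality levels.

### 5.1 Instability at a singular configuration

Take $n=2$ and

$$
e_1=(q_1,\ q_1^2q_2),\qquad e_2=q_2.
$$

Both tasks are achieved at the origin. For $q_1\ne0$, the matrix $J_1$ is invertible, so the first level determines the control through $\dot e_1=-e_1$. This gives $\dot q_1=-q_1$ and $\dot q_2=q_2$. From $(\varepsilon,\varepsilon)$ with $\varepsilon>0$, the trajectory is

$$
q(t)=(\varepsilon\exp(-t),\ \varepsilon\exp(t)).
$$

Both $q$ and $e$ start arbitrarily close to zero and become unbounded. Unconditional Lyapunov stability is therefore false. Here $J_E$ has rank two everywhere, so constant rank of $J_E$ alone would not suffice either.

### 5.2 The norm of the error can increase

Take $n=1$, $e_1=q$ and $e_2=q-3\varepsilon$. Every configuration is regular, and $\dot q=-q$. At $q=\varepsilon$,

$$
\frac{d}{dt}\,\frac12\|e\|^2=(\varepsilon-2\varepsilon)(-\varepsilon)=\varepsilon^2>0.
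$$

The matrix of the quadratic form in Eq. (56) of [Escande et al., 2014], Part 2, is here $\begin{bmatrix}1&0\\1&0\end{bmatrix}$. That form is indefinite, although the original proof needs it to be nonnegative. In contrast, $z=(e_1,0)$ satisfies $\dot z=-z$.

### 5.3 Other readings of the statement

If the targets are frozen and only $q$ is perturbed, the "only if" direction fails. The tasks $e_1=e_2=q$ give $\dot q=-q$, although $J_E$ does not have full row rank.

Stability also does not extend to all equilibria with nonzero error. The single task $e_1=(\cos q-2,\ \sin q)$ is regular everywhere and gives $\dot q=-2\sin q$, for which $q=\pi$ is unstable.

## 6 Conclusion

With positive bounds, the local behavior of the hierarchical law at a regular configuration follows from one identity, $\dot z=-Kz+\dot\Pi e$. The same projector $\Pi$ gives both directions of the rank criterion at every configuration. The stability assertion of [Escande et al., 2014] needs a hypothesis at singular configurations, and constant rank of the equality levels is sufficient. For vanishing bounds, we have proved a length estimate on an open dense set of configurations, and everywhere for affine tasks. We do not know the weakest rank condition that ensures stability in that case.

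## A Proof of Lemma 4.2

We argue by induction on the number $N$ of fields in $H$, starting from $W_\emptyset=0$. Let $L_0\ge1$ be a constant valid for all proper subfamilies $G$.

There is $\lambda\ge1$ such that, on $B$, for all $G$, $h$ and $y$,

$$
\|P_{G\cup\{h\}}y\|\le\lambda\left(\|P_Gy\|+|h^Ty|\right). \tag{8}
$$

Indeed, let $M$ have the vectors of $G\cup\{h\}$ as rows. The projector on the left is $M^+M$, the matrix $M^+$ is bounded on $B$, and $\|My\|\le N\|P_Gy\|+|h^Ty|$.

Set $\varepsilon_j=(4\lambda L_0)^{j-N}$ for $0\le j\le N$, and $\Gamma=1+(L_0+1)/\varepsilon_0$. Define

$$
F_G=W_G+(\Gamma-\varepsilon_{|G|})\|P_Hy\|,\qquad W_H=\min_{G\subsetneq H}F_G.
$$

Property (a) follows from $\|P_Hy\|\le W_H\le F_\emptyset\le\Gamma\|P_Hy\|$. For $L$ large enough, (b) holds for each $F_G$ and passes to the minimum.

For (c), fix $(q,y)$ and let $r=\|P_Hy\|$. If $r=0$, all $\alpha_h$ vanish and there is nothing to prove. Otherwise, let $G$ attain the minimum and set $j=|G|$. Comparison with $F_\emptyset$ gives $\|P_Gy\|\le W_G\le\varepsilon_jr$. We claim that

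$$
|h^Ty|>\varepsilon_jr\qquad\text{for all }h\in H\setminus G. \tag{9}
$$

If this fails for some $h$, let $G'=G\cup\{h\}$. By (8),

$$
\|P_{G'}y\|\le2\lambda\varepsilon_jr=\frac{\varepsilon_{j+1}r}{2L_0}<r.
$$

Thus $G'\ne H$ and $W_{G'}\le\varepsilon_{j+1}r/2$. It follows that

$$
F_{G'}\le\left(\Gamma-\frac{\varepsilon_{j+1}}2\right)r<(\Gamma-\varepsilon_j)r\le F_G,
$$

which contradicts the choice of $G$ and proves (9).

Now let $d=\sum\alpha_hh$ be as in (c), and set $\sigma=\sum_{h\notin G}\alpha_h$. By (9), the derivative of $\|P_Hy\|$ along $d$ is $y^Td/r\le-\varepsilon_0\sigma$. By the induction hypothesis,

$$
DW_G(q,y;d)\le-\sum_{h\in G}\alpha_h+L_0\sigma.
$$

Since $W_H\le F_G$ with equality at $(q,y)$,

$$
DW_H(q,y;d)\le-\sum_{h\in G}\alpha_h+\big(L_0-(\Gamma-1)\varepsilon_0\big)\sigma=-\sum_{h\in H}\alpha_h.\qquad\square
$$
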